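# On Training Over-parameterized Neural Networks Without Early Stopping: Every Learning Curve Occurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent (GD) with a constant step size on wide, randomly initialized two-layer ReLU networks under the square loss. Su and Yang proved that the training error falls at a rate independent of the sample size when the labels are close to the top eigenspaces of the kernel. Their guarantee requires early stopping, since the width it asks for grows with the number of iterations.

We show that this requirement cannot be removed, and that without it the training error can follow any curve. For every step size in $(0,1]$, every finite sequence of levels in $[0,1]$ and every sufficiently large width, we construct a dataset that satisfies their hypothesis. With high probability, GD first fits it at a constant rate, then visits the prescribed error levels in order, and stays at the last one forever. The sample size and the dimension do not depend on the width. The range $[0,1]$ is optimal as the step size tends to zero. We also answer their question on the order of the kernel eigenvalues, with a sharp threshold on the bias variance.

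## 1 Introduction

Wide neural networks trained by GD behave like kernel methods for some time. The standard analyses control the training error for all time, but need a width that grows with the inverse of the least eigenvalue of the kernel matrix [DZPS19, ADH+19]. Su and Yang [SY19] observed that this eigenvalue vanishes as the sample grows, and gave a guarantee that does not use it. In exchange, their width grows with the fourth power of the number of iterations, so training has to be stopped early.

Early stopping is a familiar way to protect the test error. It is less clear why a bound on the *training* error should need it. Gradient flow never increases the loss, and the step sizes in question are stable on every quadratic piece of the loss. One might therefore expect the dependence on time to be an artifact of the proof. Our goal is to determine what the training error can do when GD is left running.

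**Contributions.**

- We show in Theorem 1 that, under the hypothesis of [SY19], the training error can rise and fall through any prescribed sequence of long plateaus in $[0,1]$. This holds for arbitrarily small step sizes and arbitrarily large widths, with data chosen before the initialization is drawn. Hence no width bound in their parameters can dispense with early stopping (Corollary 1).
- We show in Proposition 1 that, with step size $\eta$, a late and long plateau cannot lie appreciably above $2/(2-\eta)$. For small $\eta$, Theorem 1 thus describes all possible sequences of such plateaus.
- We show in Theorem 2 that the kernel phase, in contrast, has a rigid order. On the sphere $\mathcal S^{d-1}$, degree $\ell$ has an eigenvalue at least that of degree $\ell+1$, for every activation and depth, exactly when the bias variance is at least $1/(d+2\ell)$.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $[s]_+=\max\{s,0\}$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

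## 2 Related Work

Convergence theorems for all time based on the least eigenvalue include [DZPS19, ADH+19, OS20]. The analyses in [SY19, JT20, NM23] use the structure of the labels instead, and stop at a finite horizon. We use a comparison with a fixed reference network, as in [JT20].

For semialgebraic losses, subgradient flow is monotone [DDKL20], although this can fail for general Lipschitz functions [DD20]. The closest results on constant step sizes are those of Josz and Lai. They prove that function values eventually stabilize for a fixed coercive tame objective and a sufficiently small step [JL23]. They also exhibit unstable spurious local minima, including one for a small ReLU network with the $\ell_1$ loss [JL22]. In our example GD starts from a random initialization of a wide network, and the loss rises by an arbitrarily large factor.

Holzmüller and Steinwart [HS22] show that GD on wide ReLU networks can fail to reach a good fit. Non-monotone losses at the edge of stability [CKL+21] involve curvature near $2/\eta$, which does not occur on any quadratic piece here. Li et al. [LQA+26] attack ReLU training through data ordering and poisoning.

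The form of Theorem 1 follows the prescribed-curve theorems for GMRES [GPS96] and for the test risk of linear regression [CMBK21]. Abbe and Sandon [AS20] program gradient methods by designing the network and its initialization. We design only the data.

The decay of kernel eigenvalues on the sphere, and the role of the bias, are studied in [BJKK19, BB21]. Monotonicity within each parity class is known on the cube [YS19] and on the sphere [LLXH26, Lemma J.3]. For bias variance one, full monotonicity can also be deduced from the explicit spectrum of polynomial kernels [MNY06]. The new part of Theorem 2 is the sharp threshold.

## 3 Problem Setup and Preliminaries

**Network and training.** We use the model of [SY19]. The data are $(x_i,y_i)\in\mathcal S^{d-1}\times[-1,1]$ for $i\in[n]$. The width $m$ is even, and
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j[\langle w_j,x\rangle]_+,\qquad \mathcal L(W)=\frac1{2n}\sum_{i=1}^n(y_i-f_W(x_i))^2 .$$
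The neurons are initialized in independent pairs of *twins*: $w_{2k-1}=w_{2k}\sim\mathcal N(0,I)$, and $a_{2k-1}=-a_{2k}$ is a random sign. The signs are fixed, and $W^{t+1}=W^t-\eta\nabla\mathcal L(W^t)$, where the derivative of $[s]_+$ is taken to be $\mathbf 1\{s>0\}$. The training error is $\mathcal E(t)=\sqrt{2\mathcal L(W^t)}$. The initial output is zero, so $\mathcal E(0)\le1$.

**The early-stopped guarantee.** Let
$$\boldsymbol K_{ii'}=\frac{\langle x_i,x_{i'}\rangle}{2\pi n}\big(\pi-\arccos\langle x_i,x_{i'}\rangle\big).$$
Theorem 3 of [SY19] assumes $0<\eta<1$ and
$$\Big\|\tfrac1{\sqrt n}(\boldsymbol I-\eta\boldsymbol K)^t\boldsymbol y\Big\|\le(1-\eta c_0)^t+c_1\quad\text{for all }t.\tag{1}$$
It concludes that, with probability at least $1-\delta$,
$$\mathcal E(t)\le(1-\eta c_0)^t+2c_1\quad\text{for all }t\le T,\tag{2}$$
provided that $m\ge32c_1^{-2}\big(R_T^4+4R_T^2\log\frac{4n}\delta\big)$, where $R_T=c_0^{-1}+2\eta Tc_1$.

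## 4 Main Results

We first describe the curves that occur under (1), then those that cannot occur, and then the mechanism.

### 4.1 Prescribed learning curves

**Theorem 1.** Let $\eta\in(0,1]$, $\varepsilon,\delta\in(0,\frac14)$ and $L\in\mathbb N$. There are $n$ and $d$, bounded by a polynomial in $L,1/\eta,1/\varepsilon,1/\delta$, and there is $m_0$, with the following property.

Let $m\ge m_0$ be even, let $\psi_1,\dots,\psi_L\in[0,1]$, and put $\psi_0=0$. Then there are a dataset of size $n$ in dimension $d$ and times $1\le t_0<\dots<t_L$, all deterministic, such that (1) holds with $c_0=\frac1{10}$ and $c_1=\varepsilon$, and with probability at least $1-\delta$:

1. $\mathcal E(t)\le(1-\eta/10)^t+\varepsilon$ for $t\le t_0$;
2. $|\mathcal E(t)-\psi_l|\le\varepsilon$ for $t_l\le t\le t_l/\varepsilon$ and $0\le l\le L$;
3. on each interval $[t_{l-1},t_l]$, the error is within $\varepsilon$ of a monotone function;
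4. $|\mathcal E(t)-\psi_L|\le\varepsilon$ for all $t\ge t_L$.

Theorem 1 is proved in Appendix A. The proof also controls individual predictions. All but an $\varepsilon^2$ fraction of the data are copies of $N$ *regular* examples with labels near $1$. At each plateau we may prescribe any subset of them on which the network outputs exactly zero, while it fits the others.

Taking $L=1$ and $\psi_1=1$ gives the following.

**Corollary 1 (Early stopping is necessary).** There is no finite function $m_*(n,d,\eta,c_0,c_1,\delta)$ such that (1) and $m\ge m_*$ imply (2) with $T=\infty$. The error can instead remain above $1-c_1$ for all large $t$.

Repeating the dataset changes neither GD nor (1). So $n$ may be replaced by any multiple of itself, with $d$ fixed.

**Remark 1 (Scope).** The dataset depends on $m$ and $\eta$, and contains repeated and nearly parallel inputs. It is admissible in Theorem 3 of [SY19], but it is not an i.i.d. sample from a density, as in their Theorem 4. We do not bound the times $t_l$, so the optimal growth of the width with $T$ remains open.

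### 4.2 The range of possible plateaus

**Proposition 1.** For every dataset, every $W^0$, every $\eta\in(0,1]$ and all integers $0\le s<t$,
$$\min_{s\le k<t}\mathcal E(k)\le\frac2{2-\eta}+\frac{\|W^0\|^2+\eta s}{2\eta(t-s)} .$$

The proof is in Appendix B. A plateau on $[s,s/\varepsilon]$ with $s\ge\|W^0\|^2/\eta$ therefore has height at most $2/(2-\eta)+O(\varepsilon)$. As $\eta,\varepsilon\to0$, this matches Theorem 1.

### 4.3 How the loss climbs

The construction has three ingredients.

First, two nearly equal inputs with slightly different labels exert a tiny force for a very long time. Such a pair can move neurons a prescribed distance while contributing almost nothing to the loss. Pairs of widely separated strengths act one after another, and so execute a program.

Second, one discrete step can go uphill. We let many barely active neurons fit an example with a small positive label, called the battery. We then move them slowly toward an example with a negative label. Each neuron that touches it is thrown back in a single step, across the kink of the battery. The prediction on the battery drops to zero, and the loss rises slightly.

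Third, part of this gain can be stored. We let a single neuron refit the battery, in a geometry where doing so drags the prediction on one regular example to zero. No neuron is then active on that example, so it exerts no force, and the battery is ready to be used again.

## 5 The Kernel Phase: Uniform Distribution and Polynomials

Su and Yang apply their results to uniform inputs on $\mathcal S^{d-1}$. There the spherical harmonics of degree $\ell$ are eigenfunctions of the kernel, with eigenvalue $\beta_\ell$. They leave the order of the $\beta_\ell$ open.

A bias of variance $\tau$ amounts to appending the coordinate $\sqrt\tau$ to the input. With $u=\langle x,x'\rangle$, the ReLU kernel becomes
$$\mathcal K(u)=\frac{u+\tau}{2\pi}\Big(\pi-\arccos\frac{u+\tau}{1+\tau}\Big),\tag{3}$$
and [SY19] take $\tau=1$. This kernel has the form
$$\mathcal K(u)=\sum_{k\ge0}\gamma_k(u+\tau)^k,\qquad\gamma_k\ge0,\quad\mathcal K(1)<\infty.\tag{4}$$
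So does the tangent kernel of a fully connected network of any depth. Indeed, dual activations have nonnegative power series [DFS16], and sums, products and compositions preserve this property.

**Theorem 2.** Let $d\ge2$, $\ell\ge0$ and $\tau\ge0$.

1. We have $\beta_\ell\ge\beta_{\ell+1}$ for every kernel (4) if and only if $\tau\ge1/(d+2\ell)$. In that case the inequality is strict for every non-polynomial kernel.
2. For the ReLU kernel with $\tau=s/d$ and fixed $s\in[0,1)$, we have $\beta_3<\beta_4$ for all large $d$.

Theorem 2 is proved in Appendix C. The whole spectrum is thus ordered when $\tau\ge1/d$, and this threshold is asymptotically sharp for ReLU itself. For $\tau=1$, the first $\ell^*+1$ eigenspaces span exactly the polynomials of degree at most $\ell^*$. The constant $\min\{\beta_{\ell^*},\beta_{\ell^*+1}\}$ in Corollary 3 of [SY19] therefore improves to $\beta_{\ell^*}$.

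# Appendices

## A Proof of Theorem 1

It suffices to prove the theorem with errors $O(\varepsilon)$, where the constant is absolute.

Put $u_j=\sqrt m\,w_j$, so that $f(x)=\frac1m\sum_ja_j[\langle u_j,x\rangle]_+$. Neuron $j$ is *active* on $x$ if $\langle u_j,x\rangle>0$. It is *positive* or *negative* according to $a_j$.

We list examples $(x,y)$ with $\|x\|\ge1$, and place $(x/\|x\|,y/\|x\|)$ in the dataset. By homogeneity, an example with $N_x$ copies contributes $\frac{\omega_x}2(y-f(x))^2$ to $\mathcal L$, where $\omega_x=N_x/(n\|x\|^2)$. In each step it adds $\eta\omega_xa_j(y-f(x))x$ to every $u_j$ that is active on it.

### A.1 The dataset

**Constants.** Set
$$\mu=\Big\lceil\frac{16L+7}{\varepsilon^2}\Big\rceil,\quad p=\frac1{\mu+16L+7},\quad y_0=1-\varepsilon,\quad h=\eta p\varepsilon,\quad Y=\frac h{20},$$
$$Q=16\mu,\quad M=\frac{2Q}Y,\quad\Gamma=M(Q+4),\quad\gamma=\frac1{2L(Q+2)},$$
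$$J=\Big\lceil\frac4\delta\log\frac4\delta\Big\rceil,\quad N=\lceil4M^2\rceil+2J+42,\quad n=N/p.$$

**Main examples.** All vectors $e_\bullet$ below are orthonormal. Given a small $\zeta>0$, the *main coordinates* of a neuron $u$ are
$$z=\langle u,e_z\rangle,\quad b=\langle u,e_b\rangle,\quad c=\zeta\langle u,e_c\rangle,\quad k=\zeta\langle u,e_k\rangle,$$
$$v_i=\zeta\langle u,e_{v_i}\rangle\ \ (1\le i\le N),\qquad o_i=\gamma\zeta\langle u,e_{o_i}\rangle\ \ (0\le i\le N).$$
We specify each input $x$ by the linear form $\langle u,x\rangle$.

| Example | $\langle u,x\rangle$ | Label | Copies |
|---|---|---|---|
| regular $i\in[N]$ | $z+v_i$ | $y_0$ | $\mu$ |
| anchor | $z$ | $y_0$ | at least $N$ |
| battery | $b$ | $Y$ | $N$ |
| wall | $b-c$ | $0$ | $N$ |
| link $i\in[N]$ | $b+Mc+v_i+o_i$ | $0$ | $1$ |
| kicker | $b+k$ | $-\varepsilon$ | $N$ |
| ballast | $b+o_0$ | $\varepsilon-Y$ | $N$ |

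The first two rows form the *$z$-cluster*. The others form the *$b$-cluster*, whose mean label is zero.

**Controllers.** Reserve a further orthogonal plane, the *gate plane*. Let $B$ and $A$ be the sets of neurons whose initial angles in this plane lie in $(0,\pi)$ and $(\pi,2\pi)$, respectively. Superscripts $\pm$ select positive or negative neurons.

A *controller* consists of the two examples
$$\big(g\pm(\sqrt\kappa\,e_*+\kappa q),\ \ y_g\pm1/m\big).$$
Here $\kappa>0$ is its strength, $e_*$ is a new direction used by this controller alone, and $q$ lies in the span of the main directions. Let $S$ be the set of neurons active on $g$. There are two types.

- In a *group controller*, $g$ is a unit vector in the gate plane and $y_g=0$. To *push $S$ by $\Delta$* means to take $q=m\Delta/2$.
- In a *leader controller*, $g=e_z$, $y_g=y_0$ and $q\perp e_z$. These are used once $S$ has been reduced to one positive neuron, the *leader*. Bars denote its coordinates divided by $m$. To push these by $\Delta$ means to take $q=m\Delta$.

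We describe a displacement $\Delta$ by its main coordinates. We use at most $8LN+J+21$ controllers and fill the remaining places with anchors. Thus $n$ and $d\le n$ can be fixed independently of $m$ and the levels.

**Stages.** The controllers of stage $s\ge1$ have strength $\kappa_s$, and this stage ends at time $\lceil\kappa_s^{-3/2}\rceil$. Stage 0 ends at time $\lceil\kappa_1^{-1/2}\rceil$. Stages $0,\dots,8+J$ form the *preparation*. A controller is *finished* once its stage has ended.

After fixing a large $m$, we choose
$$\kappa_1,\ \dots,\ \kappa_{8+J},\ \zeta,\ \kappa_{9+J},\ \kappa_{10+J},\ \dots$$
in this order, each sufficiently small given the earlier ones. There are finitely many stages.

The symbol $o(1)$ denotes a quantity that these choices make as small as we wish, **with $m$ fixed**. In A.2, $O(1)$ denotes a bound independent of these choices. The symbol $\approx$ allows a relative error that vanishes as $m\to\infty$.

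**The good event.** With probability tending to one as $m\to\infty$:

- $\|u_j(0)\|\le m$ for all $j$;
- each of the $J+2$ vectors $g$ used in the gate plane has $|S|\approx m/2$ and $\min_j|\langle u_j(0),g\rangle|\ge m^{-2/3}$;
- each of $A,B$ contains $\approx m/8$ pairs with $z(0)\ge10$, at most $m^{2/3}$ pairs have $|z(0)|<10$, and the same holds for $b$.

Put $\varphi=\pi\delta/m$. We also require that one of the sectors $((l-1)\varphi,l\varphi)$, $l\in[J]$, of the gate plane is nonempty, and that the first nonempty one contains exactly one pair. The counts converge to independent Poisson variables of mean $\delta/4$. So the limiting probability of this requirement is at least $(1-e^{-J\delta/4})e^{-\delta/4}\ge1-\delta/2$.

We work on the intersection of these events.

### A.2 Three lemmas

In Lemma 1 we assume that all main coordinates are bounded by $m^4$. After the preparation we also assume that the leader has $z\ge m/2$ and all other neurons have $z\le-m/2$. The estimates in A.3 and A.4 maintain these conditions by induction on time. The same applies to the activation patterns assumed in Lemmas 2 and 3.

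For a controller whose two examples each have weight $\omega$, put
$$\rho=\frac1m-\frac1m\sum_{j\in S}a_j\langle u_j,\sqrt\kappa\,e_*+\kappa q\rangle,\qquad\alpha=\frac{2\eta\omega\kappa|S|}m .$$
Below, $C$ denotes constants that are fixed before this controller's $\kappa$ is chosen.

**Lemma 1 (Controllers).** A controller contributes $\omega\rho^2$ to the loss. A leader controller contributes in addition $\omega(y_0-\bar z)^2$, which we count as part of the anchor. The term $\omega\rho^2$ changes the main coordinates only of neurons in $S$, by increments of norm $o(1)$, as follows.

(a) Before its stage, the increments have total norm $o(1)$.

(b) During its stage, up to increments of total norm $o(1)$, neuron $j\in S$ has received $a_j(1-(1-\alpha)^t)q/|S|$ by time $t$. The squared norms of the increments sum to $o(1)$.

(c) After its stage, $|\rho|\le C\kappa$, and the increments sum to $o(1)$ over every time interval. Their total norm over an interval is $o(1)(1+P)$. Here $P$ is the total variation, over that interval, of the coordinates along which it pushes.

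*Proof.* Suppose first that both inputs have active set $S$. For a group controller, twins cancel in $\sum_Sa_j\langle u_j,g\rangle$, so the two residuals are $\pm\rho$. Their forces along $g$ cancel, and the gate coordinates never move. For a leader controller the residuals are $y_0-\bar z\pm\rho$. This gives the stated loss terms. The increment in the main directions is $a_jm\alpha\rho\,q/|S|$.

Let $X=\frac\kappa m\sum_Sa_j\langle u_j,q\rangle$ and $Z=\rho+X$. Then $|X|\le C\kappa$. For controllers of the preparation, $C$ does not involve $\zeta$, because they push only along $z$ or $b$. We have $Z_{t+1}=Z_t-\alpha\rho_t$, and hence
$$Z_t=Z_0(1-\alpha)^t+O(C\kappa),\qquad\rho_{t+1}=(1-\alpha)\rho_t-(X_{t+1}-X_t),$$
with $Z_0=1/m+O(C\sqrt\kappa)$. For a leader controller we start these recursions at the end of the preparation. Its effect up to that time vanishes with $\kappa$.

The stage begins at a time $o(1/\kappa)$ and ends at $\lceil\kappa^{-3/2}\rceil$. So the first formula gives (a), (b) and the first two claims of (c). The second formula gives $\sum\alpha|\rho_t|\le C\kappa(1+P)$, which is the last claim.

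Finally, $|\langle u_j,\sqrt\kappa e_*+\kappa q\rangle|$ is at most $1/|S|+o(1)$ on $S$, and $o(1)$ elsewhere. This is less than $|\langle u_j,g\rangle|$, so the active sets remain $S$. ∎

The next lemma is a discrete form of Skorokhod's reflection formula. Time is counted from the start of the stage.

**Lemma 2 (One active example).** Let $x$ be a main input with label $y\ge0$ and initial residual $o(1)$. Suppose that every other main input with an active neuron is orthogonal to $x$. Put $s_j=\langle u_j,x\rangle$.

Suppose that the pushes of the stage move all the $a_js_j$ in one direction $\sigma\in\{\pm1\}$. Let $\Phi_j(t)\ge0$ be the amount given by Lemma 1(b), with $\Phi_j=0$ if $j$ is not pushed.

Then the residual stays $o(1)$. Moreover, there is a nondecreasing $\Lambda(t)=O(1)$ with $\Lambda(0)=0$ such that, for $D_j=\Phi_j-\Lambda$, the following hold up to $o(1)$.

(a) The increments of $\sigma a_js_j$ are those of $D_j$ while $j$ is active, and those of $\Phi_j$ while it is inactive.

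(b) If $a_j=\sigma$, then $s_j(0)+D_j(t)\le s_j(t)\le s_j(0)+\Phi_j(t)$, and
$$\min\{0,s_j(0)+\Phi_j(t)\}\le s_j(t)\le\max\Big\{s_j(0)+D_j(t),\ D_j(t)-\min_{t'\le t}D_j(t')\Big\}.$$
Two such neurons that receive the same push do not move apart.

(c) If $a_j=-\sigma$, then $s_j(0)-\Phi_j(t)\le s_j(t)\le s_j(0)-D_j(t)$.

(d) If $\sigma=1$ and no pushed positive neuron has been active, then $\Lambda\le\sum_{a_j=1}[s_j(0)]_+$. If $\sigma=-1$, $y=0$ and no negative neuron has been active, then $\Lambda=0$.

*Proof.* Let $r_t$ be the residual and $p_x$ the fraction of the data equal to $x$. The example adds $\lambda_t=\eta p_xr_t$ to $a_js_j$ for each active $j$. The output is nondecreasing and $\frac1m$-Lipschitz in each $a_js_j$. So this move changes the output by $\theta_t\lambda_t$, with $\theta_t\in[0,1]$.

In fact $\theta_t\ge1/m$ as long as $r_t=o(1)$, because some neuron stays active throughout the move:

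- If $r_t<0$, some positive neuron has $s_j\ge|r_t|\ge|\lambda_t|$.
- If $0<r_t<y$, some positive neuron is active, and it moves up.
- If $r_t>0=y$, some negative neuron has $s_j\ge r_t\ge\lambda_t$.

Hence $r_{t+1}=(1-\eta p_x\theta_t)r_t-\chi_t$, where $\chi_t=o(1)$ is the effect of the controllers. This keeps $r_t=o(1)$.

Let $U$ be the total norm of the controller increments other than the intended pushes. The intended pushes contribute to $\chi_t$ with sign $\sigma$. Summing the recursion gives
$$\sum|\lambda_t|=O(1)(1+U),\qquad\sum[\sigma\lambda_t]_+=O(1)(|r_0|+U).$$
By Lemma 1, $U=o(1)(1+U+\sum|\lambda_t|)$, so $U=o(1)$. Now (a) holds with $\Lambda=\sum[-\sigma\lambda_t]_+$.

Part (c) and the first bounds in (b) follow at once. The other bounds in (b) follow by considering the last time the neuron was active, or inactive, since all steps are $o(1)$. Two equally pushed neurons with $a_j=\sigma$ move differently only when the higher one alone is active, and then it is lowered relative to the other.

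For (d), when $\sigma=1$, each increase of $\Lambda$ lowers $[s_j]_+$ by the same amount for some positive neuron. In the second case $r_t\le0$ throughout. ∎

**Lemma 3 (Descent).** Let $E$ be a sum of terms of $\mathcal L$. Each term is either $\omega\rho^2$ for a finished controller, or comes from a main example with nonnegative label on which only the leader can be active. Suppose that the variables of $E$ are updated by $-\eta\nabla E+\xi_t$, with gradients and norms taken in $W$. Then
$$E_{t+1}\le E_t-\frac\eta4\|\nabla E_t\|^2+\frac2\eta\|\xi_t\|^2 .$$

*Proof.* For $y\ge0$, the function $\frac12(y-[s]_+)^2-\frac12s^2$ is concave. Also $\sum_x\omega_x\|x\|^2\le1$. Therefore $E(W+\Delta)\le E(W)+\langle\nabla E,\Delta\rangle+\frac12\|\Delta\|^2$ for the step $\Delta$. Substitute $\Delta=-\eta\nabla E+\xi_t$ and apply Young's inequality. ∎

In each application, $\xi_t$ comes from unfinished controllers. So $\sum\|\xi_t\|^2=o(1)$ over a stage.

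### A.3 Preparing the network

**Lemma 4.** The preparation can be chosen so that, with probability at least $1-\delta$, it ends in the following state.

- One neuron of $B^+$, the leader, has $z=my_0+o(1)$. All other positive neurons have $z\le-m$.
- All positive neurons have $b\approx-mY$, and the values on $A^+$ agree up to $o(1)$.
- All negative neurons have $z,b\le-m^3/2$.
- All other main coordinates are $o(1)$.

Throughout the preparation, $\mathcal E(t)\le(1-\eta/10)^t+O(\varepsilon)$.

*Proof.* First set $\zeta$ and all later strengths to zero. The $z$-cluster and the leader controllers then act as one input $e_z$, with label $y_0$ and weight $p_z\ge\frac12$. The $b$-cluster acts as one input $e_b$ with label $0$. The coordinates $z$ and $b$ evolve independently, and Lemma 2 applies to each.

In stage 0, at least $m/5$ positive neurons stay active on $e_z$. So $\theta_t\ge\frac15$ in the proof of Lemma 2. The residual is at most $(1-\eta/10)^t+o(1)$, and each neuron moves by at most $5+o(1)$. On $e_b$ the residual is $o(1)$ from the start.

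Stages 1–7 are the same for both coordinates, with separate controllers. Write $s$ for either coordinate, and put $R=m^2$. In stages 1–4 we measure in units of $R$, and $\approx,\lesssim$ allow additive errors that vanish as $m\to\infty$.

Let $B_1^-$ consist of the neurons of $B^-$ that were initialized with $s\ge10$. Those initialized with $s\le-10$ stay inactive in stages 1–4. The remaining at most $m^{2/3}$ neurons of $B^-$ are $\lesssim$ the level of $B_1^-$ in stages 1–2, by Lemma 2(c), and rise by $\lesssim1$ in stage 3. They are negligible in the output.

The sizes of $A^\pm$, $B^+$ and $B_1^-$ are in proportion $2:2:1$. Since the residual is $o(1)$, the sums of $[s_j]_+$ over positive and over negative neurons must *balance*.

*Stage 1: push $A$ by $R$.* Let $D=\Phi-\Lambda$ be the function for $A$. Then
$$B_1^-\approx\Lambda,\qquad B^+\approx0,\qquad A^-\lesssim-D,\qquad D\lesssim A^+\lesssim D-\min D.$$
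At a running minimum of $D$, balance forces $\Lambda\approx0$, and so $D\gtrsim0$. Hence $\min D\approx0$ always, and balance reads $2D\approx\Lambda$. We end with $A^+\approx\frac13$, $A^-\lesssim-\frac13$ and $B_1^-\approx\frac23$.

*Stage 2: push both $A$ and $B$ by $3R$.* Since $|A|\approx|B|$, both groups have the same $D$ up to $\approx$. While $|D|\le\frac14$, we have $A^+\approx\frac13+D$ and $B_1^-\approx\frac23-D$. Let $H$ be the mean of $[s]_+$ over $B^+$. Then $0\le H\lesssim D-\min D$, and balance reads $3D+2H\approx0$.

So $D\lesssim0$ always, and $D\approx0$ at running minima. Hence $D\approx0$ throughout. The levels of $A^+$, $B^+$ and $B_1^-$ are unchanged, while now $A^-\lesssim-\frac{10}3$.

*Stage 3: push $B$ by $-R$.* Let $D$ be the function for $B$. While $D\ge-\frac12$, we have $A^+\approx\frac13+\Lambda$, $B_1^-\approx\frac23+D$ and $B^+\lesssim-D$. Balance reads $D\approx2\Lambda+2H$. So $D\gtrsim0$, $H\approx0$ and $D\approx2\Lambda$. We end with $A^+\approx\frac23$ and $B^+\lesssim-\frac23$, and all of $B^-$ is $\lesssim\frac53$.

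*Stage 4: push $A$ by $-3R$.* The groups $A^-$ and $B^+$ stay inactive. If $\Lambda\ge2$ at the end, Lemma 2(b) gives $s\le o(1)$ on $B^-$. Otherwise the function $D$ for $A$ is $\gtrsim1$, and no positive neuron is active. Since the output is at least $-o(1)$, we again have $s\le o(1)$ on $B^-$.

We now return to the original units.

*Stages 5, 6, 7: push $B$, then $A$, then $B$, each by $m^3$.* In stage 5, $B^+$ is inactive while $\Phi\le R/2$. During that time Lemma 2(d) gives $\Lambda\le m+o(1)$, so $B^-$ becomes inactive for good. From then on only positive neurons are active, and they have $s\le m+o(1)$. All negative neurons end below $-0.9m^3$.

In each of stages 6 and 7, the bound $s\le m+o(1)$ on the pushed group forces $\Lambda\ge0.9m^3$. This brings the other positive group to $s=o(1)$. So after stage 7, $A^+$ has $s=o(1)$, and the values on $B^+$ agree up to $o(1)$. These values are $z=my_0/|B^+|+o(1)$ and $b=o(1)$.

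*Stage 8, coordinate $b$: push $A$ and $B$ by $-mY$.* There is no reaction, by Lemma 2(d). This gives the claim about $b$.

*Stages $8,\dots,8+J$, coordinate $z$.* First push $A$ by $-R$. Then, for $l=1,\dots,J$, push the half-plane of angles $(l\varphi,l\varphi+\pi)$ by $-R$. Call the neurons of $B^+$ that are still active *candidates*.

If all candidates are pushed, they move together, and the small residual keeps them in place. If some candidate is not pushed, it rises by $\Lambda$, so $\Lambda\le m+o(1)$. All pushed positive neurons then end below $2m-0.9R\le-2m$. The last remaining candidate is therefore the positive neuron in the first nonempty sector. Negative neurons rise by at most $2(J+1)R$ in total.

*Restoring $\zeta>0$.* We claim that, for generic parameters of the controllers above, almost surely no $s_j(t)$ equals zero. Perturbing those parameters by a relative amount $1/m$ does not affect the preceding estimates.

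Fix an activation history, including the sets $S$. Under this history, $s_j(t)$ is an affine function of the initialization. Its constant term is a rational function of the strengths and push sizes. For $t\ge1$ this function is not identically zero. To see this, set all push sizes to zero and differentiate in the size of the stage 2 push that acts on $s_j$. The result is a nonzero multiple of
$$\alpha\sum_{t'<t}C_{t'}(1-\alpha)^{t'},$$
where the $C_{t'}$ do not depend on $\alpha$ and $C_{t-1}=\pm1$.

There are countably many histories, so generic parameters make all these constant terms nonzero. An affine function with nonzero constant term vanishes with probability zero. The case $t=0$ is clear, and the claim follows.

Outside an event of probability $\delta/4$, the finitely many $|s_j(t)|$ of the preparation therefore exceed a fixed positive number. Take $\zeta$ and the later strengths small enough. By induction on $t$, the true trajectory then has the same activation patterns and differs by $o(1)$. ∎

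### A.4 Forgetting and relearning one example

From now on we push only the leader and $A$, and the pushes on $A$ total $O(m)$. So every neuron outside $A^+$, other than the leader, stays inactive on all main examples. The group $A^+$ stays inactive on the $z$-cluster.

We call the state *ready* if the following hold.

- The leader has $\bar z=y_0+o(1)$. Each regular example is either *fitted*, with $\bar v_i=o(1)$, or *forgotten*, with $\bar v_i\in[-3Q,-2]$.
- The leader has $\bar b\approx-Y$, $\bar c=2Y+o(1)$, $\bar k=-1+o(1)$ and $\bar o_i=-\Gamma+\Delta_i$. Up to $o(1)$, $\Delta_i$ lies in $[-n_i/(2L),0]$, where $n_i\le L$ counts the times example $i$ has been forgotten, and $n_0=0$.
- On $A^+$, the values of $b$ agree up to $o(1)$, and so do those of $c$. They satisfy $b\in[-2mY,-h]$, $c\approx h$, $k\approx-h/2$, $o_i\approx-\Gamma$ and $v_i=o(1)$.

In a ready state no neuron is active on the $b$-cluster. One stage with two controllers, pushing $c$, $k$ and the $o_i$ of the leader and of $A$, leads from Lemma 4 to a ready state. The pushes are straight segments, so nothing in the $b$-cluster becomes active on the way.

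Let $E^z$ be the loss of the anchor, the fitted examples, and the finished controllers that push along $z$ or some $v_i$. Lemma 3 applies to $E^z$ whenever all links and forgotten examples are inactive. It keeps $E^z=o(1)$, and with Lemma 1 it preserves the first item above. This covers every stage except F2, F3 and the stage of Lemma 6.

Write $\omega_r=\mu/(n(1+\zeta^2))$ for the weight of a regular example.

**Lemma 5 (Forgetting).** Suppose that the state is ready, example $i$ is fitted, and $n_i<L$. Then eight stages lead to a ready state in which $i$ is forgotten. All other regular examples keep their activation patterns throughout.

*Proof.* **F1. Push $\bar c$ by $-3Y/2$ and $\bar o_i$ by $\Gamma-Q-2Y$.** Afterwards $\bar c=Y/2+o(1)$. The leader's pre-activation on link $i$, divided by $m$, is now
$$\bar b+M(\bar c-Y/2)+\bar v_i-2Y+\Delta_i,\tag{5}$$
where $\Delta_i$ continues to denote the deviation of $\bar o_i$ from its intended value. Nothing in the $b$-cluster becomes active.

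**F2. Push $\bar b$ by $2Y$.** Let $t_*$ be the first time that $\bar b>0$. It occurs within $O(1/\alpha)$ steps.

Let $E$ be the loss of the anchor, the fitted examples including $i$, all finished controllers, the battery, the wall and link $i$. Put $s=\bar z+\bar v_i$ and write
$$E=G+\tfrac{\omega_r}2(y_0-[s]_+)^2 .$$
We prove by induction that the examples in $E$ are the only active main examples, and that $\Delta_i\ge-1$.

*The battery stays active.* At $t_*$ we have $E=pY^2/2+o(1)$ and $\|\nabla E\|^2\ge(pY)^2/(2m)$. By Lemma 3, $E<pY^2/2$ for the rest of the stage. Hence
$$0<\bar b<2Y,\qquad|\bar z-y_0|<Y.$$
For a fitted example $i'\ne i$, each step replaces $\bar v_{i'}$ by a convex combination of itself and $y_0-\bar z$. The controllers add increments whose partial sums are $o(1)$. So $|\bar v_{i'}|\le Y+o(1)$, and this example stays active. The forgotten examples, the kicker and the ballast stay inactive.

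*While example $i$ is active, $G$ is large.* Let $r_1=|\bar b-Y|$, $r_2=[\bar b-\bar c]_+$ and $r_3=|\bar z-y_0|$, and let $r_4$ be the positive part of (5). We have $\bar c\ge Y-r_1-r_2$. If $s>0$, then also $\bar v_i\ge-y_0-r_3$. Since $MY/2=Q$, formula (5) gives
$$Q-3\le(M+1)r_1+Mr_2+r_3+r_4 .$$
The first three residuals have weights at least $(1-o(1))N/n$, and the last has weight $(1-o(1))/n$. By Cauchy–Schwarz and $N\ge4M^2$, we get $(Q-3)^2\le4nG$. Since $Q=16\mu$, this yields
$$G\ge2\omega_rQ\quad\text{whenever }s>0.\tag{6}$$

*Comparison with a reference network.* Obtain $W^*$ from $W^{t_*}$ by setting
$$\bar z=y_0,\qquad\bar b=\bar c=Y,\qquad\bar v_i=-Q,\qquad\bar v_{i'}=0\ \text{ for fitted }i'\ne i.$$
Also shift the $e_*$ coordinate of each finished controller so that its $\rho$ vanishes. Each shift has norm $O(C\sqrt\kappa)=o(1)$.

At $W^*$ we have $G=0$, and the wall and link $i$ have nonpositive pre-activations. Moreover $\|W^{t_*}-W^*\|\le\sqrt m(Q+1)/\zeta$. In these norms we omit the $e_*$ coordinates of unfinished controllers, on which $E$ does not depend.

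Term by term, and by Cauchy–Schwarz,
$$\langle\nabla E,W-W^*\rangle\ge2G+\omega_r(s-y_0)(s-y_0+Q)\mathbf 1\{s>0\},$$
$$\|\nabla E\|^2\le2G+\omega_r(s-y_0)^2\mathbf 1\{s>0\}.$$
Using $\eta\le1$ and then (6), we obtain
$$\|W-\eta\nabla E-W^*\|^2-\|W-W^*\|^2\le-2\eta G+2\eta\omega_rQ\,\mathbf 1\{s>0\}\le-\eta G.\tag{7}$$

The unfinished controllers add increments of total norm at most $2Y\sqrt m+o(1)$. Hence $\|W^t-W^*\|\le\sqrt m(Q+2)/\zeta$. It follows that $|\bar c-Y|\le Q+2$ and $|\bar v_i+Q|\le Q+2$, and that $\bar o_i$ moves by at most $\gamma(Q+2)=1/(2L)$. The link can only lower $\bar o_i$. The other links stay inactive because $\Gamma=M(Q+4)$. This closes the induction.

*The end of the stage.* By (7), $\sum_tG_t$ is bounded independently of the current strength. So $G=o(1)$ at some time in the stage. At that time $s\le0$, by (6). Lemma 3 then keeps $E\le\omega_ry_0^2/2+o(1)<2\omega_rQ$. Hence $s\le0$ and $G=o(1)$ until the stage ends.

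Throughout the stage, $\bar b_{t+1}\le\bar b_t+\frac{\eta p}m(Y-\bar b_t)+o(1)$, so $\bar b\le Y+o(1)$. The wall is the only main example that raises $\bar c$. It does so in steps $o(1)$, and only when $\bar c<\bar b$. So $\bar c\le Y+o(1)$ as well. Together with $G=o(1)$ and (5), this gives
$$\bar b=Y+o(1),\qquad\bar c=Y+o(1),\qquad-2Q-2\le\bar v_i\le-Q+2.$$

**F3. Push $\bar c$ by $Y$ and $\bar o_i$ by $-(\Gamma-Q-2Y)$.** Lemma 3 keeps $G=o(1)$. Let $\Phi$ be the amount delivered to $\bar c$, and let $I\ge0$ be the decrease of $\bar v_i$ caused by the link in this stage.

The wall acts only when $\bar c\le Y+o(1)$, so $\bar c\le Y+\Phi+o(1)$. The push lowers $\bar o_i$ by at least $M\Phi$. The link's pre-activation, divided by $m$, is therefore at most $o(1)-I$, which forces $I=o(1)$. The link changes $\bar c$ by $-MI$ and $\bar o_i$ by $-\gamma^2I$. So the stage ends with $\bar c=2Y+o(1)$ and $\bar o_i=-\Gamma+\Delta_i$. In the $b$-cluster, only the battery is now active.

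**F4. Push $A$ by $5mY$ in the coordinate $b$.** Apply Lemma 2 to the battery. The neurons of $A^+$ stay together, so they have $b\le mY/|A^+|+o(1)\le h/4$. They therefore touch no other main example. Lemma 2(b) forces $\Lambda>mY$ at the end, so the leader has $b=o(1)$. The group $A^+$ now fits the battery.

**F5. Push $\bar b$ by $-Y$.** The neurons of $A^+$ rise by $\Lambda$ and already fit the battery, so $\Lambda=o(1)$. The leader ends at $\bar b=-Y+o(1)$.

**F6. Push $A$ by $0.7h$ in the coordinate $k$.** This is the stage in which the loss rises. We show by induction that each neuron of $A^+$ has $b\le0.6h$ and is active on the kicker at most once.

Under this hypothesis, $k$ follows the push up to $o(1)$, from $\approx-h/2$ to $\approx h/5$. Since $\eta p\le\frac1{25}$, one step of the battery changes $b$ by an amount in $[-h/25,Y/25]$.

When a neuron first becomes active on the kicker, it has $b+k\le Y$, so $b\le0.56h$. In particular, the output on the kicker stays in $[0,Y]$. The kicker then lowers $b$ by an amount between $h-o(1)$ and $h+Y$. The neuron lands in $[-2h,-0.4h]$. There it is inactive on every main example for the rest of the stage. This closes the induction.

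A neuron that has not been kicked has $b\ge-h/25-o(1)$, since the battery acts only when $b>0$. As $k$ approaches $h/5$, such a neuron must become active on the kicker. So every neuron of $A^+$ is kicked, and the output on the battery drops to zero.

**F7. Push $A$ by $-5h$ in the coordinate $c$.** Apply Lemma 2 to the wall, whose label is zero. All of $A^+$ ends with $b-c=o(1)$. The wall changes $c$ by $O(\zeta^2\Lambda)+o(1)=o(1)$, and it only lowers $b$. So nothing else becomes active, and the values of $b$ agree up to $o(1)$, with $b\approx-4h$.

**F8. Push $A$ by $5h$ in $c$ and by $-0.7h$ in $k$.** There is no reaction, by Lemma 2(d). The state is ready. ∎

**Lemma 6 (Relearning).** Suppose that the state is ready and example $i$ is forgotten. Then one stage leads to a ready state in which $i$ is fitted. All other regular examples keep their activation patterns throughout.

*Proof.* Push $\bar v_i$ by $3Q$, and let $E$ be $E^z$ plus the loss of example $i$. Within $O(1/\alpha)$ steps, $s=\bar z+\bar v_i$ becomes positive. At that time $E=\omega_ry_0^2/2+o(1)$ and $\|\nabla E\|^2\ge(\omega_ry_0)^2/(2m)$.

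By Lemma 3, from then on $E<\omega_ry_0^2/2\le pY^2/2$. So $0<s<2y_0$ and $|\bar z-y_0|<Y$. As in F2, the other regular examples keep their patterns, and the links stay inactive.

Thus $E$ is now a sum of squares of affine functions. Their linear parts are independent, because each regular example and each controller has its own direction. Hence $\|\nabla E\|^2\ge c_*E$, with $c_*>0$ independent of the current and later strengths. Lemma 3 gives $E=o(1)$ at the end of the stage. ∎

### A.5 Finishing the proof of Theorem 1

Let $N_l=\lfloor N\psi_l^2\rfloor$. Starting from the first ready state, change the number of forgotten examples from $N_{l-1}$ to $N_l$, one example at a time, for $l=1,\dots,L$. This takes at most $LN$ applications of Lemmas 5 and 6, and no example is forgotten more than $L$ times.

Let $t_l$ be the end of the stage that completes level $l$. Follow it by a stage with no controller that lasts beyond $t_l/\varepsilon$. The ready state persists in such a stage. It also persists forever after the last stage, because $E^z$ is then nonincreasing and Lemma 1(c) holds on every time interval.

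After the preparation, each forgotten example contributes $\omega_ry_0^2$ to $\mathcal E(t)^2$. The example currently being changed, and all terms covered by Lemma 3, contribute $O(\varepsilon^2)$ in total. Every other residual is at most $2\varepsilon$.

Let $N(t)$ be the number of forgotten examples in the most recent ready state. Since $\mu N/n\ge1-\varepsilon^2$,
$$\mathcal E(t)=\sqrt{N(t)/N}+O(\varepsilon).$$
Also $|\sqrt{N_l/N}-\psi_l|\le N^{-1/2}\le\varepsilon$. Together with Lemma 4, this proves items 1–4.

It remains to verify (1). Let $\boldsymbol 1_z$ indicate the inputs within $o(1)$ of $e_z$. All other inputs have inner product $o(1)$ with these, so
$$\boldsymbol K\boldsymbol 1_z=\tfrac{p_z}2\boldsymbol 1_z+o(1),\qquad\tfrac{p_z}2\ge\tfrac14.$$
The projection of $\boldsymbol 1_z$ onto the eigenvalues of $\boldsymbol K$ below $\frac1{10}$ is therefore $o(1)$. Every entry of $\boldsymbol y-\boldsymbol 1_z$ is at most $2\varepsilon$ in absolute value, and $0\preceq\boldsymbol K\preceq\boldsymbol I$. So (1) holds with $c_0=\frac1{10}$ and $c_1=3\varepsilon$. ∎

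## B Proof of Proposition 1

By homogeneity, $\langle W,\nabla_Wf_W(x)\rangle=f_W(x)$. Also $\|\nabla\mathcal L\|\le\mathcal E$ and $\|\boldsymbol y\|\le\sqrt n$. With $a=2/(2-\eta)$ and $\mathcal E=\mathcal E(k)$, we get
$$\|W^{k+1}\|^2-\|W^k\|^2\le2\eta(\mathcal E-\mathcal E^2)+\eta^2\mathcal E^2=-\eta(2-\eta)\,\mathcal E(\mathcal E-a).$$
The right side is at most $\eta$, so $\|W^s\|^2\le\|W^0\|^2+\eta s$.

Suppose that $\mathcal E(k)\ge a+r$ for $s\le k<t$, where $r>0$. Then each of these steps lowers $\|W\|^2$ by at least $2\eta r$. Hence $2\eta r(t-s)\le\|W^0\|^2+\eta s$. ∎

## C Proof of Theorem 2

Put $\nu=\ell+\frac{d-3}2$ and $D=2\nu+3=d+2\ell$. The series (4) converges uniformly on $[-1,1]$, so we may compute eigenvalues term by term.

For a polynomial $\mathcal K$, the Funk–Hecke and Rodrigues formulas [AH12, Chapter 2] give
$$\beta_\ell=C_\ell\int_{-1}^1\mathcal K^{(\ell)}(u)(1-u^2)^\nu\,du,\qquad C_\ell>0,\quad C_{\ell+1}=\frac{C_\ell}{2\nu+2}.$$
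Integrating by parts once in the formula for $\beta_{\ell+1}$, we find
$$\beta_\ell-\beta_{\ell+1}=C_\ell\int_{-1}^1\mathcal K^{(\ell)}(u)(1-u)(1-u^2)^\nu\,du=C'_\ell\,\mathbb E\,\mathcal K^{(\ell)}(X).\tag{8}$$
Here $C'_\ell>0$, and $X$ has density proportional to $w(u)=(1-u)^{\nu+1}(1+u)^\nu$.

We have $((1-u^2)w)'=-(Du+1)w$. Integration by parts gives $\mathbb EX=-1/D$, and the classical Pearson recurrence for the central moments $M_k=\mathbb E(X+1/D)^k$:
$$(D+k)M_{k+1}=k(1-D^{-2})M_{k-1}+\frac{2k}DM_k.$$
Since $M_0=1$ and $M_1=0$, it follows that $M_k>0$ for all $k\ge2$.

If $\tau\ge1/D$, the binomial theorem gives $\mathbb E(X+\tau)^k\ge0$ for all $k$, strictly for $k\ge2$. By (8), $\beta_\ell\ge\beta_{\ell+1}$, strictly for non-polynomial kernels.

If $\tau<1/D$, take $\mathcal K(u)=(u+\tau)^{\ell+1}$. Then (8) is a positive multiple of $\tau-1/D<0$. This is the first-layer tangent kernel of a two-layer network whose activation is a scaled Hermite polynomial of degree $\ell+1$. Part 1 follows.

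For part 2, put $V=(u+\tau)/(1+\tau)$. The kernel (3) equals
$$(1+\tau)\Big(\frac V4+\frac{V\arcsin V}{2\pi}\Big).$$
Its coefficients in $V$ are bounded, positive in even degrees $k\ge2$, and zero in odd degrees $k\ge3$. Apply (8) with $\ell=3$, evaluating $V$ at $u=X$. The term of degree four contributes a positive constant times
$$\mathbb EV=-\frac{1-s}d+O(d^{-2}).$$
The remaining terms contribute $O\big(\mathbb E[|V|^3(1-|V|)^{-4}]\big)$. This is $O(d^{-3/2})$, because $1-|V|\ge(1-|X|)/(1+\tau)$ and $X$ has density proportional to $(1-u)(1-u^2)^{(d+3)/2}$. Hence $\beta_3<\beta_4$ for all large $d$. ∎
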